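\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A half-step proof of convergence for the semi-implicit Arrow--Hurwicz scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the semi-implicit scheme of Phan and
Galusinski converges to a saddle point, for their whole range of step sizes and
for closed, possibly unbounded, operators. One iteration obeys the same
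inequality as a projected gradient step on a convex gap function. Comparing two
values of that function, at points shifted by half a step, shows that the
distance to every saddle point is nonincreasing. Monotone operator theory,
cocoercivity and second derivatives are not needed, and the explicit scheme is
covered as well. Convergence is weak in Hilbert spaces, hence in norm in finite
dimension; in infinite dimension, norm convergence can fail.
\end{abstract}

\noindent\textbf{Key words.} Saddle point, primal-dual algorithm, gap function,
weak convergence.

\noindent\textbf{AMS subject classifications.} 49M29, 65K05, 65K10.

\section{Introduction}

Many convex energies in the calculus of variations have the form
$\int_\Omega[\varphi(\nabla u)+f(u)]\,dx$; the optimal design of thin rods in
torsion \cite{ABFL} provides an example. Expressing $\varphi$ through its
Fenchel conjugate turns their minimization into a problem
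\begin{equation}\label{L}
\inf_{u\in C}\sup_{p\in K}L(u,p),\qquad L(u,p)=\ip{Au}{p}+F(u)-G(p),
\end{equation}
with $A=\nabla$, convex functions $F,G$ and convex sets $C,K$.

The method of Arrow and Hurwicz \cite{AHU} looks for a saddle point by
descending in $u$ and ascending in $p$. Popov \cite{Popov} stabilized it with
an auxiliary point, and Chambolle and Pock \cite{CP11} used a linear
extrapolation for this purpose. For smooth $F$ and $G$, the dual step becomes
\begin{equation}\label{dual}
p_{n+1}=\Pi_K\bigl(p_n+\alpha(A\overline u_n-G'(p_n))\bigr),\qquad
\overline u_0=u_0,\quad \overline u_{n+1}=2u_{n+1}-u_n,
\end{equation}
where $\Pi$ denotes the orthogonal projection. It is followed by one of the two
primal steps
\begin{align}
u_{n+1}&=\Pi_C\bigl(u_n-\beta(A^*p_{n+1}+F'(u_n))\bigr),\label{ES}\\
u_{n+1}&=\Pi_C\bigl(u_n-\beta(A^*A+I)^{-1}(A^*p_{n+1}+F'(u_n))\bigr).\label{IS}
\end{align}
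The explicit choice \eqref{ES} gives a method of Condat--V\~u type
\cite{Condat,Vu}. The semi-implicit choice \eqref{IS} is due to Phan and
Galusinski \cite{PG}, whose main theorem asserts convergence under conditions
on $\alpha,\beta$ that do not involve $\norm{A}$. A related preconditioner was
later studied in \cite{JLLO}.

Three kinds of proof are available for such schemes. The one in \cite{PG}
combines three projection estimates, takes square roots of averaged second
derivatives, and sums over $n$ with two auxiliary Young parameters. A second
kind views the iteration as a forward-backward splitting in the metric of He
and Yuan \cite{HY}; see \cite{Condat,Vu,LP}. The closest instance is due to
Lorenz and Pock \cite{LP}. Their Theorem~5 covers the explicit scheme, and their
Theorem~1 can be applied to \eqref{IS} after passing to the graph norm of $A$.
This route rests on maximal monotone operators and on the Baillon--Haddad
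theorem \cite{BH}. The third kind estimates the primal-dual gap using only
convexity and the descent inequality \cite{CP16,LY}. It is the most elementary,
but it loses a factor of two on the Lipschitz constants. Dai and Yan \cite{DY}
recover this factor in gap estimates by adding a separate Lyapunov argument,
again based on cocoercivity.

In this note we reach the full range of step sizes with the elementary tools
alone. We write an iteration as a single inequality for the derivative of a
gap function, and then use the descent inequality on two half steps instead of
one full step. Its error is quadratic, so the total error is halved, and this
is exactly the missing factor. The same two inequalities identify the limit.
We borrow the metric from \cite{HY}, the use of the graph of $A$ from
\cite{PG}, and the uniqueness argument for weak cluster points from Opial
\cite{Opial}; see also Remark~\ref{rem:half}.

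Section~\ref{sec:explicit} presents the argument and applies it to the
explicit scheme. Section~\ref{sec:implicit} deduces the main result,
Theorem~\ref{thm:main}, from Proposition~\ref{prop} alone.
Section~\ref{sec:rods} returns to the torsion problem, and
Section~\ref{sec:end} concludes.

\section{Gap function and explicit scheme}\label{sec:explicit}

Throughout, $V,W$ are real Hilbert spaces, and $C\subset V$, $K\subset W$ are
closed and convex. The functions $F:V\to\RR$ and $G:W\to\RR$ are convex and
differentiable, and their gradients have Lipschitz constants $L_f$ and $L_g$.
We read $2/0$ as $+\infty$. The linear operator $A$ from $V$ to $W$ is closed
and densely defined, so $X=\dom A$ is a Hilbert space for
\[
\ip{u}{v}_A=\ip{u}{v}+\ip{Au}{Av}.
\]
We put $H=X\times W$ and $Z=(C\cap X)\times K$, a closed convex subset of $H$.
A point $(\hat u,\hat p)\in Z$ is a saddle point if
\begin{equation}\label{saddle}
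L(\hat u,p)\le L(u,\hat p)\qquad\text{for all }(u,p)\in Z.
\end{equation}
As in \cite{PG}, we assume that one exists, and we start from
$(u_0,p_0)\in Z$. The only property of the projection on a closed convex set
$O$ that we use is its characterization: $\Pi_Ow$ is the point of $O$ such that
\begin{equation}\label{proj}
\ip{w-\Pi_Ow}{\Pi_Ow-v}\ge0\qquad\text{for all }v\in O.
\end{equation}

For the explicit scheme the statement is the following. Its last condition is
that of \cite{PG} in factored form.

\begin{theorem}[\cite{LP,PG}]\label{thm:explicit}
Let $A$ be bounded, and let
\[
0<\alpha<\frac2{L_g},\qquad 0<\beta<\frac2{L_f},\qquad
\norm{A}^2<\Bigl(\frac1\beta-\frac{L_f}2\Bigr)\Bigl(\frac1\alpha-\frac{L_g}2\Bigr).
\]
Then the iterates of \eqref{dual}, \eqref{ES} converge weakly to a saddle point.
\end{theorem}

We first prove a proposition that serves both schemes. Given a symmetric
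bilinear form $b$ on $X$ and $\alpha,\beta>0$, define on $H$
\[
[(u,p),(v,q)]=\frac1\beta\,b(u,v)-\ip{Au}{q}-\ip{Av}{p}+\frac1\alpha\ip{p}{q}.
\]

\begin{proposition}\label{prop}
Assume that $|z|=[z,z]^{1/2}$ is an equivalent norm on $H$ and that, for some
$\theta\in[0,1)$,
\begin{equation}\label{theta}
\frac{L_f}2\norm{u}^2+\frac{L_g}2\norm{p}^2\le\theta|z|^2
\qquad\text{for all }z=(u,p)\in H.
\end{equation}
Let $(u_n,p_n)\in Z$ satisfy \eqref{dual} and, for all $u\in C\cap X$,
\begin{equation}\label{primal}
\ip{A(u_{n+1}-u)}{p_{n+1}}+\ip{F'(u_n)}{u_{n+1}-u}
\le\frac1\beta\,b(u_n-u_{n+1},u_{n+1}-u).
\end{equation}
Then $(u_n,p_n)$ converges weakly in $H$ to a saddle point.
\end{proposition}

\begin{proof}
To $z=(u,p)\in Z$ we attach the gap function
\[
\Gamma_z(v,q)=L(v,p)-L(u,q),\qquad (v,q)\in H.
\]
It vanishes at $z$, and it is the sum of $F(v)+G(q)$ and a continuous affine
function. Hence
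\[
0\le\Gamma_z(y)-\Gamma_z(x)-\Gamma_z'(x)(y-x)\le\theta|y-x|^2
\qquad(x,y\in H).
\]
The lower bound is convexity. The upper bound follows by integrating the
Lipschitz bounds for $F'$ and $G'$ from $x$ to $y$ and using \eqref{theta}.
The upper bound at $y_1$ and the lower bound at $y_2$ give the descent inequality
\begin{equation}\label{descent}
\Gamma_z(y_1)-\Gamma_z(y_2)\le\Gamma_z'(x)(y_1-y_2)+\theta|y_1-x|^2
\qquad(x,y_1,y_2\in H).
\end{equation}

\emph{Step 1: one iteration.} Let $z_n=(u_n,p_{n+1})$, and write
$z_n-z_{n+1}=(\xi,\eta)$ and $z_{n+1}-z=(U,P)$. Then $p_{n+1}=p+P+\eta$ and
$\overline u_{n+1}=u+U-\xi$. So \eqref{primal}, and \eqref{proj} for the
projection defining $p_{n+2}$, read
\begin{align*}
\ip{AU}{p+P+\eta}+\ip{F'(u_n)}{U}&\le\tfrac1\beta\,b(\xi,U),\\
-\ip{A(u+U-\xi)}{P}+\ip{G'(p_{n+1})}{P}&\le\tfrac1\alpha\ip{\eta}{P}.
\end{align*}
In the sum, $\ip{AU}{P}$ cancels. Moving $\ip{AU}{\eta}+\ip{A\xi}{P}$ to the
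right leaves
\begin{equation}\label{step}
\Gamma_z'(z_n)(z_{n+1}-z)\le[z_n-z_{n+1},z_{n+1}-z]\qquad\text{for all }z\in Z.
\end{equation}

\emph{Step 2: two half steps.} Let $\hat z$ be a saddle point and
$\Gamma=\Gamma_{\hat z}$. By \eqref{saddle}, $\hat z$ minimizes $\Gamma$ on
$Z$, so $\Gamma'(\hat z)(z_{n+1}-\hat z)\ge0$. Put
\[
h=\tfrac12(z_{n+1}-z_n),\qquad y_1=z_n+h,\qquad y_2=\hat z-h,
\]
so that $y_1-y_2=z_{n+1}-\hat z$. Apply \eqref{descent} at $x=z_n$, together
with \eqref{step}, and then at $x=\hat z$ with $y_1,y_2$ exchanged:
\begin{align*}
\Gamma(y_1)-\Gamma(y_2)&\le[z_n-z_{n+1},z_{n+1}-\hat z]+\theta|h|^2,\\
\Gamma(y_2)-\Gamma(y_1)&\le\theta|h|^2.
\end{align*}
Adding and doubling gives
$0\le2[z_n-z_{n+1},z_{n+1}-\hat z]+\theta|z_{n+1}-z_n|^2$, that is,
\begin{equation}\label{fejer}
|z_{n+1}-\hat z|^2+(1-\theta)|z_{n+1}-z_n|^2\le|z_n-\hat z|^2.
\end{equation}
Thus $|z_n-\hat z|$ converges for every saddle point $\hat z$, the sequence
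$(z_n)$ is bounded, and $|z_{n+1}-z_n|\to0$.

\emph{Step 3: the limit.} For each $z\in Z$, \eqref{descent} and \eqref{step}
give
\[
\Gamma_z(z_{n+1})=\Gamma_z(z_{n+1})-\Gamma_z(z)
\le[z_n-z_{n+1},z_{n+1}-z]+\theta|z_{n+1}-z_n|^2\longrightarrow0.
\]
The set $Z$ is weakly closed, and $\Gamma_z$, being convex and continuous, is
weakly lower semicontinuous. So every weak cluster point $z_*$ of $(z_n)$ lies
in $Z$ and satisfies $\Gamma_z(z_*)\le0$ for all $z\in Z$, which is
\eqref{saddle}. If $z_*$ and $z^*$ are two weak cluster points, then
\[
2[z_n,z_*-z^*]=|z_n-z^*|^2-|z_n-z_*|^2+|z_*|^2-|z^*|^2
\]
converges by Step 2. Taking its limit along the two subsequences gives
$[z_*,z_*-z^*]=[z^*,z_*-z^*]$, so $z_*=z^*$. The bounded sequence $(z_n)$
therefore converges weakly to a saddle point, and so does $(u_n,p_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
By \eqref{proj}, the step \eqref{ES} satisfies \eqref{primal} with
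$b=\ip{\cdot}{\cdot}$. For $\theta<1$ close to $1$, the numbers
$s=1/\beta-L_f/(2\theta)$ and $t=1/\alpha-L_g/(2\theta)$ are positive and
$st>\norm{A}^2$. The right-hand side of
\[
[z,z]-\frac{L_f\norm{u}^2+L_g\norm{p}^2}{2\theta}
\ge s\norm{u}^2-2\norm{A}\norm{u}\norm{p}+t\norm{p}^2
\]
is then a positive definite form in $(\norm{u},\norm{p})$. This gives
\eqref{theta} and, since $A$ is bounded, the equivalence of norms.
Proposition~\ref{prop} applies.
\end{proof}

\begin{remark}\label{rem:half}
The usual choice $y_1=z_{n+1}$, $y_2=\hat z$ in \eqref{descent}, made in
\cite{CP16,LY}, yields \eqref{fejer} only with $1-2\theta$ in place of
$1-\theta$. The better constant is normally obtained from a three-point
inequality for gradients, which is deduced from cocoercivity; see \cite{LP,DY}
and \cite[Lemma~B.1]{Valkonen}. Step 2 replaces that deduction by two copies of
\eqref{descent}. Adding two inequalities with exchanged base points is familiar
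from the textbook proof of cocoercivity \cite[Theorem~2.1.5]{Nesterov}. There
the shift is a multiple of a difference of gradients. Shifting by half the step
leads to \eqref{fejer} directly.
\end{remark}

\section{Semi-implicit scheme}\label{sec:implicit}

To allow unbounded operators, we read \eqref{IS} as
$u_{n+1}=\Pi_C(u_n-\beta\widetilde u_n)$, where $\widetilde u_n\in X$ is given
by the Riesz theorem through
\begin{equation}\label{riesz}
\ip{\widetilde u_n}{v}_A=\ip{Av}{p_{n+1}}+\ip{F'(u_n)}{v}
\qquad\text{for all }v\in X.
\end{equation}
Whenever $p_{n+1}\in\dom A^*$, this means
$\widetilde u_n=(A^*A+I)^{-1}(A^*p_{n+1}+F'(u_n))$.

Phan and Galusinski suppose that $C\subset X$ and that every closed convex set
$O\subset V$ containing $0$ satisfies
\begin{equation}\label{H}
\Pi_Ow\in X\quad\text{and}\quad\ip{A(w-\Pi_Ow)}{A\Pi_Ow}\ge0
\qquad\text{for all }w\in X.
\end{equation}
(The first requirement is implicit in the second.) We need \eqref{H} only for
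translates of $C$, so their hypotheses imply those below.

\begin{theorem}\label{thm:main}
Let $A$ be closed and densely defined, and let \eqref{H} hold for the sets
$O=C-u$ with $u\in C\cap X$. If
\[
0<\alpha<\frac2{L_g},\qquad 0<\beta<\frac2{L_f},\qquad
\alpha\beta+\frac{\alpha L_g}2<1,
\]
then the iterates $(u_n,p_n)$ of \eqref{dual}, \eqref{IS} converge weakly in
$X\times W$, and hence in $V\times W$, to a saddle point of $L$. In finite
dimension they converge in norm.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop} with $b=\ip{\cdot}{\cdot}_A$. Suppose
inductively that $u_n\in X$. For $u\in C\cap X$, the projection of
$w=u_n-\beta\widetilde u_n-u$ on $C-u$ is $u_{n+1}-u$, so $u_{n+1}\in X$ by
\eqref{H}. Adding the inequality in \eqref{H} to \eqref{proj} with $v=0$ gives
\[
\ip{u_n-u_{n+1}-\beta\widetilde u_n}{u_{n+1}-u}_A\ge0,
\]
which by \eqref{riesz} is \eqref{primal}. Next, completing a square, we have for
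$z=(u,p)\in H$
\[
[z,z]=\frac1\beta\norm{u}^2+\frac1\beta\norm{Au-\beta p}^2
+\frac{1-\alpha\beta}\alpha\norm{p}^2.
\]
Since $\alpha\beta<1$, this is the square of an equivalent norm on $H$.
Comparing coefficients, \eqref{theta} holds with
\[
\theta=\max\Bigl\{\frac{\beta L_f}2,\ \frac{\alpha L_g}{2(1-\alpha\beta)}\Bigr\}<1.
\qedhere
\]
\end{proof}

\begin{remark}\label{rem:weak}
The theorem in \cite{PG} does not name a topology, but its proof ends by
claiming that the iterates are Cauchy. That last step needs a subsequence
converging in norm. When there is one in $H$, \eqref{fejer} and
$p_{n+1}-p_n\to0$ give norm convergence of the whole sequence here too.

In general, however, norm convergence is false. Hundal \cite{Hundal} (see also
\cite{BMR}) constructed in $V=\ell^2$ a closed hyperplane $E$, a closed convex
cone $C$ meeting $E$, and a point $y$ such that $(\Pi_C\Pi_E)^ny$ does not
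converge in norm. Take $W=\RR$, $K=\{0\}$, $A=0$, $G=0$ and
$F=\frac12\dist(\cdot,E)^2$, so that $F'=I-\Pi_E$ and $L_f=1$. With
$\alpha=\frac12$ and $\beta=1$, all hypotheses of \cite{PG} hold, and the scheme
is $u_{n+1}=\Pi_C\Pi_Eu_n$. Started at $u_0=\Pi_C\Pi_Ey$, it has no limit in
norm. The theorem must therefore be understood in the weak topology.
\end{remark}

\begin{remark}\label{rem:H}
Restricting \eqref{H} to translates of $C$ is a real gain. Suppose that it holds
for all lines through $0$, and let $v,w\in X$ be orthogonal. Testing it with
$O=\RR v$ at $v\pm w$ gives $\ip{Av}{Aw}=0$. For any unit vectors $v,w\in X$,
the vectors $v+w$ and $v-w$ are orthogonal, whence $\norm{Av}=\norm{Aw}$. Thus
$A$ is a multiple of an isometry. By contrast, when $C=V$, the hypothesis of
Theorem~\ref{thm:main} holds for every closed, densely defined $A$.
\end{remark}

\section{Application to thin rods in torsion}\label{sec:rods}

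Theorem~\ref{thm:main} applies to the regularized torsion problem of \cite{PG}
before any discretization. Let $D\subset\RR^2$ be a bounded domain,
$\lambda\in\RR$ and $0<\varepsilon\le2$. Let $g$ be the continuous function on
$[0,\infty)$ with $g(r)=0$ for $r\le1-\varepsilon/2$ and $g(r)=r$ for
$r\ge1+\varepsilon/2$, affine in between. Take $C=V=L^2(D)$,
$K=W=L^2(D;\RR^2)$, $A=\nabla$ on $X=H_0^1(D)$, and
\[
F(u)=-\lambda\int_Du\,dx,\qquad G(p)=\int_D\int_0^{|p(x)|}g(r)\,dr\,dx,
\]
where $|\cdot|$ is now the Euclidean norm. Then $L_f=0$, and $G$ is convex and
coercive, with $G'(p)=g(|p|)p/|p|$. We may take
$L_g=(2+\varepsilon)/(2\varepsilon)$, because this number bounds both $g'(r)$
and $g(r)/r$.

A saddle point exists. Indeed, $G$ attains its minimum at some $\hat p$ on the
closed affine set $\{-\Div p=\lambda\}$, which contains $p(x)=-\lambda x/2$.
Then $G'(\hat p)$ is orthogonal to $(\nabla H_0^1)^\perp$. The space
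$\nabla H_0^1$ is closed by Poincar\'e's inequality, so
$G'(\hat p)=\nabla\hat u$ for some $\hat u\in H_0^1(D)$. Now $L(\cdot,\hat p)$
is constant and $\hat p$ maximizes $L(\hat u,\cdot)$, which gives
\eqref{saddle}.

With $\Delta$ the Dirichlet Laplacian, the scheme reads
\[
p_{n+1}=p_n+\alpha(\nabla\overline u_n-G'(p_n)),\qquad
u_{n+1}=u_n+\beta(I-\Delta)^{-1}(\Div p_{n+1}+\lambda).
\]
It converges weakly in $H_0^1\times L^2$ to a saddle point whenever
$\alpha,\beta>0$ and $\alpha\beta+\alpha(2+\varepsilon)/(4\varepsilon)<1$. By
Rellich's theorem, $u_n$ also converges in the norm of $L^2(D)$.

\section{Conclusion}\label{sec:end}

The convergence of both schemes follows from the descent inequality
\eqref{descent} and the one-step inequality \eqref{step}. Using the former on
two half steps gives the full range of step sizes of \cite{PG}. The schemes
differ only in the primal inner product. For the semi-implicit one, the metric
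is a sum of three squares whose coefficients do not depend on $A$, and this is
why $\norm{A}$ is absent from the conditions on $\alpha$ and $\beta$.

\end{document}
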